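# Random-Walk Utility Can Force De-anonymization of Connected Graphs up to Walk Length Θ(N log log N / log N)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Liu, Ji, Mittal and Lee proposed to infer that a published network can be de-anonymized from how well it preserves the *w*-step random walk. We determine, up to constant factors, the largest *w* at which such an inference can be valid for a connected graph when the publisher may use any mechanism. For *N* nodes and average degree at most *d*, where *d* exceeds a large constant, this length is $W=D\log(N/D)$ with $D=\min\{d,N/\log N\}$. Over all connected graphs it is $N\log\log N/\log N$.

We construct a graph in which, for every *w* between $C\log N$ and $cW$, any release whose utility exceeds a fixed constant below 1 exposes 99% of the nodes. The attacker is computationally unbounded and holds an auxiliary graph of equally high utility. Conversely, when *w* is a large multiple of *W*, every large connected graph of average degree at most *d* can be released with utility close to 1 so that every seedless attack has expected accuracy close to 0. The results are asymptotic and concern node identities, not link privacy.

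## 1 INTRODUCTION

Removing names from a social network does not hide its users, because an attacker can align the published structure with an auxiliary network (Narayanan and Shmatikov, 2009). Publishers therefore perturb the graph while trying to keep what applications need. Sybil defenses and recommendation systems run random walks, so a natural measure of utility is the accuracy of the *w*-step transition matrix (Mittal et al., 2013).

Lee et al. (2017) asked whether high utility already implies that the users can be re-identified. Their Theorem 2 states linear conditions on the *w*-step utilities of the anonymized and auxiliary graphs, for every *w* and with no fixed graph model. They suggest using these conditions as a guide for designing anonymization schemes.

How far can a statement of this kind be extended? A long walk forgets its starting point, so for large *w* its distribution should say little about identities. Yet a walk can need order $N^3$ steps to mix (Aldous and Fill, 2002). We show that the worst-case limit is slightly below $N$, and we find its dependence on the average degree. Our contributions are as follows.

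- **An example.** For every sufficiently large $d\le N$, we construct a connected graph of average degree at most $d$ on which the single condition $U_{a(w)}+U_{u(w)}\ge 2-\varepsilon$ forces the re-identification of most nodes by exhaustive search. This holds for every anonymization scheme and all $C\log N\le w\le cW$ (Theorem 1).
- **A matching impossibility result.** For $w\ge CW$, every large connected graph of average degree at most $d$ has a release with utility near 1 that defeats all seedless attacks (Theorem 2). Hence no fixed utility level below 1 implies de-anonymization at these lengths, for any such graph.

## 2 RELATED WORK

### 2.1 Anonymization Techniques

Common schemes edit edges at random (Hay et al., 2007) or equalize degrees (Liu and Terzi, 2008). Mittal et al. (2013) introduced random-walk utility and related it to mixing times and link privacy, but they did not study node re-identification. Recently, Wu et al. (2026) proposed perturbing a fitted latent-space model. They prove that motif densities are preserved under that model, and they test resistance to attacks experimentally.

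Our mechanism keeps the topology and exchanges identities within groups. This is data swapping (Dalenius and Reiss, 1982), and Cormode et al. (2008) used grouping in a similar way for graphs. What we add is a proof that groups preserving the random walk always exist once $w$ is large enough.

### 2.2 Theory of De-anonymization

Pedarsani and Grossglauser (2011) began the study of recovery in correlated Erdős–Rényi graphs, where sharp thresholds are now known (Wu et al., 2022; Ding and Du, 2023). Li et al. (2026) compare the time at which a Markovian noise process destroys matchability with its mixing time. These results fix the noise process. They do not cover a publisher who is constrained only by utility.

The closest results for arbitrary perturbations concern graphs with no approximate automorphisms (Kim et al., 2002; Goldreich and Wigderson, 2022). They assume that most edges survive, which for regular graphs corresponds to $w=1$. We know of no published analogue for long walks. We use a Goldreich–Wigderson graph as one component of our example.

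### 2.3 Entropy of Random Walks

Entropy increments bound the distance between walks started at adjacent nodes. This method was developed for groups (Kaimanovich and Vershik, 1983) and extended to stationary graphs (Benjamini and Curien, 2012; Benjamini et al., 2015). Our Eqs. (6) and (7) are forms of it.

On its own, the method needs walks of length up to order $N$ in dense graphs, and it compares only rows of the transition matrix. To reach the sharp bound we apply it to a non-stationary walk, and we control the columns too. Grouping high-degree nodes by similar rows is in the spirit of the similarity distance of Lovász and Szegedy (2007).

## 3 SYSTEM MODEL

Graphs are simple and undirected, and logarithms are natural. The underlying graph $G=(V,E)$ has $N$ nodes. The anonymized graph $G_a$ and the auxiliary graph $G_u$ are graphs on $V$. The transition matrices of simple random walk on the three graphs are $T$, $T_a$ and $T_u$. A walk at an isolated node stays there.

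We write $p_x^t=T^t(x,\cdot)$. The norm $\|\cdot\|$ of a vector or matrix is the sum of the absolute values of its entries. For a matrix $P$ and a permutation $\pi$, we put $P^\pi(x,y)=P(\pi x,\pi y)$.

A *mechanism* is any randomized rule that produces $G_a$ from $G$. The publisher releases $G_a$ after renaming its nodes by a secret, uniformly random bijection.

### 3.1 ATTACK MODEL

The attacker knows the mechanism, the renamed release and the labelled graph $G_u$. The graph $G_u$ is independent of the publisher's randomness and may equal $G$. As in Lee et al. (2017), there are no seeds and no limit on computation. The attacker guesses the identity of each released node, and the *accuracy* is the fraction of correct guesses.

The *walk-matching attack* outputs a bijection that minimizes the distance between the two $w$-step matrices, breaking ties arbitrarily. In terms of the true labels, it guesses $\pi x$ for node $x$, where $\pi$ minimizes $\|T_a^w-(T_u^w)^\pi\|$.

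## 4 THEORETICAL ANALYSIS

**Definition 1** (Lee et al., 2017). The global structure utilities are
$$U_{a(w)}=1-\frac{\|T_a^w-T^w\|}{2N},\qquad U_{u(w)}=1-\frac{\|T_u^w-T^w\|}{2N}.$$

Both theorems use the quantity
$$W=W(N,d)=D\log\frac ND,\qquad D=\min\Big\{d,\frac{N}{\log N}\Big\}.\tag{1}$$
This section states and explains the results. The full proofs are in the Appendix.

### 4.1 Walk Lengths at Which Utility Can Force De-anonymization

**Theorem 1.** *For every $\eta\in(0,1)$ there are $\varepsilon,c,C,d_0>0$ with the following property. Whenever $d_0\le d\le N$, there is a connected graph $G$ with $N$ nodes and average degree at most $d$ such that, for every integer $w$ in the nonempty range*
$$C\log N\le w\le cW(N,d)$$
*and all graphs $G_a,G_u$ with $U_{a(w)}+U_{u(w)}\ge2-\varepsilon$, the walk-matching attack has accuracy at least $1-\eta$.*

The theorem makes no assumption on how $G_a$ and $G_u$ were produced, and $\varepsilon$ does not depend on $N$, $d$ or $w$.

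Consider the densest case. A small fraction of the nodes form $\Theta(\log N)$ dense *traps*, each of degree $\Theta(N/\log N)$. A walk soon falls into a trap and stays there for a long time. The distribution of that trap serves as a fingerprint of the starting node.

Most nodes lie in small expanders called *cells*. One part of the fingerprint names the cell, and another locates the node inside it. A walk can spend order $\log\log N$ steps in a cell without forgetting its start. We can therefore connect cells to traps by only $O(N/\log\log N)$ edges, and the escape time from a trap becomes its degree times $\log\log N$. Finally, a few *anchor* nodes prevent the traps from being permuted.

### 4.2 Walk Lengths at Which Every Connected Graph Can Be Anonymized

**Theorem 2.** *For every $\varepsilon>0$ there is $C$ with the following property. Let $G$ be a connected graph with $N\ge C$ nodes, average degree at most $d$ and minimum degree $d_{\min}$. Suppose that*
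$$w\ge C\min\Big\{W(N,d),\ \frac{d}{d_{\min}}\log N\Big\}.$$
*Then there is a mechanism whose output is always isomorphic to $G$ and always satisfies $U_{a(w)}\ge1-\varepsilon$, and against which every attack has expected accuracy at most $\varepsilon$, even if $G_u=G$.*

The proof partitions $V$ into at most $\varepsilon N$ classes on which both the rows and the columns of $T^w$ are nearly constant. The mechanism permutes each class at random.

The main step shows that the traps of Theorem 1 cannot be avoided. If many nodes have rows unlike those of their neighbors, then walks from those nodes must end among nodes of degree much larger than $N/\log N$. Those nodes have only $o(\log N)$ essentially different rows. Mixtures of so few rows give only $N^{o(1)}$ distinguishable fingerprints.

## 5 PRIVACY AND UTILITY TRADE-OFF

Call $G$ *$(\varepsilon,\eta)$-exposed at length $w$* if every mechanism that guarantees $U_{a(w)}\ge1-\varepsilon$ admits an attack with $G_u=G$ and expected accuracy at least $1-\eta$.

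**Corollary 3.** *Fix $\eta\in(0,1)$ and a sufficiently small $\varepsilon>0$. For all sufficiently large $d\le N$, the largest $w$ at which some connected $N$-node graph of average degree at most $d$ is $(\varepsilon,\eta)$-exposed is $\Theta(W(N,d))$. The constants depend only on $\varepsilon$ and $\eta$.*

*Proof.* Theorem 1 gives the lower bound. Theorem 2 with parameter $\min\{\varepsilon,(1-\eta)/2\}$ gives the upper bound. ∎

**Table 1:** The largest walk length at which utility can force de-anonymization.

| Bound $d$ on the average degree | Order of the walk length |
|---|---|
| large constant $\le d\le N^{0.99}$ | $d\log N$ |
| $d=N/\log^{k}N$, fixed $k\ge1$ | $d\log\log N$ |
| $d\ge N/\log N$, or no bound | $N\log\log N/\log N$ |

## 6 DISCUSSION

**A utility criterion must restrict the walk length.** In Theorem 2 of Lee et al. (2017), the four right-hand sides decrease linearly in $w(N-1)$. If the edge probabilities are bounded away from 0 and 1 and $N$ is large, all four are negative, so every pair of utilities satisfies the conditions. A natural repair is to require utilities close to 1. Corollary 3 says how far that repair can go when the mechanism is arbitrary. It does not limit theorems that assume a particular noise process.

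**Long exposure requires unequal degrees.** By Theorem 2, a large connected regular graph can be anonymized at length $O(\log N)$, however slowly it mixes. The nearly linear lengths in Theorem 1 need low-degree users next to dense communities.

**Scope of the guarantees.** Our mechanism hides which released node belongs to which user, but it reveals the unlabelled graph. Our example is a worst case and is not a model of a real network. The constants are large, so we draw no numerical conclusions for particular datasets.

## 7 CONCLUSION

On connected graphs, random-walk utility can force de-anonymization at walk lengths of order $N\log\log N/\log N$, and at no larger order. We also found the corresponding length for every sufficiently large bound on the average degree. We have not determined the best dependence on $\varepsilon$ and $\eta$, or whether a polynomial-time attack achieves Theorem 1.

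## APPENDIX

### A. Proof of Theorem 1

We use two published results.

**Fact 1** (Lubotzky et al., 1988). For every sufficiently large real $t$ there is a connected 6-regular graph on $n\in[t/2,t]$ nodes, with girth at least $0.4\log n$, whose transition matrix has all eigenvalues but one in $[-3/4,3/4]$.

These are the Ramanujan graphs $X^{5,q}$ for primes $q\equiv1\pmod{20}$. They have $q(q^2-1)/2$ nodes, girth at least $2\log_5q$, and nontrivial adjacency eigenvalues of modulus at most $2\sqrt5$. The prime number theorem for progressions gives the range of sizes.

**Fact 2** (Goldreich and Wigderson, 2022). There are constants $\Delta,\gamma_0>0$ such that, for every sufficiently large $n$, some graph $R$ on $[n]$ of maximum degree at most $\Delta$ satisfies
$$|E(R)\,\triangle\,\sigma E(R)|\ge\gamma_0\,|\{i:\sigma i\ne i\}|$$
for every permutation $\sigma$.

In this section, implied constants depend only on $\eta$. By taking $d_0$ large, we may assume that $N$ and $D$ are large. Set
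$$L=\log\frac ND,\quad Y=\max\Big\{\log N,\sqrt{N/D}\Big\},\quad \Lambda=1600\log\frac{400}\eta,\quad K=\lceil\Lambda Y\rceil .$$
Then $W=DL$, $\ \log\log N\le L\le\log N$, and $e^{L/2}\le Y\le\min\{N/D,\sqrt N\}$.

Take a graph $\Gamma$ from Fact 1 with $n\in[YL/2,YL]$ nodes. We have $L/2\le\log n\le2L$, so its girth is at least $L/5$. Since $L$ is large, $K\le n$. Fix $K$ distinct nodes $z_1,\dots,z_K$ of $\Gamma$.

**The construction.** A *link* from a node to a trap is an edge from that node to some node of the trap. The endpoints inside the traps will be chosen in Lemma 5. The graph $G$ has four kinds of parts.

1. *Traps.* Let $b=\lfloor c_1D\rfloor$, where $c_1=c_1(\eta)\le1/12$ is small. Take a graph from Fact 1, replace each node by $b$ copies, and replace each edge by a complete bipartite graph. Since $Kb\le2\Lambda c_1N$, we can arrange that the result has $m\in[\eta N/(100K),\,\eta N/(50K)]$ nodes. It is $6b$-regular and has the same eigenvalue bound. The traps $Q_1,\dots,Q_{3K}$ are copies of it.

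2. *Anchors.* Take $R$ on $[3K]$ from Fact 2, and let $\ell=\lceil L\rceil$. For each edge $ij$ of $R$, add $\lfloor\eta N/(50\Delta K\ell)\rfloor$ stars with $\ell$ nodes each. Link the center of each star to $Q_i$ and to $Q_j$. Each edge of $R$ thus has $\Theta(N/K)$ anchor nodes.

3. *Cells.* Add as many cells as fit within $N$ nodes. Cell $\alpha$ is a copy of $\Gamma$ together with a *hub* adjacent to $z_1,\dots,z_K$. Link each $z_i$ to $Q_i$. Link the hub to $Q_j$ for each $j$ in a $K$-element set $S_\alpha\subset\{K+1,\dots,3K\}$.

4. *Spare nodes.* At most $n$ nodes remain. Give each one a single link, spreading these links evenly over the traps.

We require that the sets $S_\alpha$ cover $\{K+1,\dots,3K\}$ and that any two share at most $3K/4$ elements. Independent uniform sets have both properties with positive probability. Indeed, by Hoeffding's inequality a given pair fails with probability at most $e^{-K/8}\le N^{-3}$. A given index is uncovered with probability $2^{-\Omega(\sqrt N/\log N)}$.

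The graph is simple and connected. At most $6N$ edges lie outside the traps, so the average degree is at most $6b+12\le d$. Traps and anchors contain at most $0.09\eta N$ nodes. The number of links entering any one trap is
$$O\Big(\frac Nn+\frac N{KL}+L\Big)=O(m/L).\tag{2}$$

Let $\theta$ be the first time at which the walk is in a trap. The *profile* $\phi_x$ is the distribution of the index of that trap for the walk started at $x$. It does not depend on the link endpoints. Trap nodes and spare nodes have point masses as profiles. An anchor node of the edge $ij$ has the uniform profile on $\{i,j\}$.

**Lemma 4.** *From every starting node, $\mathbb E\theta=O(L)$. The profile of a cell node gives any two traps total mass at most $1/2+2/K$. Moreover, there is a set $V^*$ of at least $(1-\eta/4)N$ nodes such that*

*(a) $\|\phi_x-\phi_y\|\ge1/6$ for distinct $x,y\in V^*$;*

*(b) $\sum_{x\in V^*}\phi_x(i)=O(N/K)$ for every $i$.*

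*Proof.* Inside a copy of $\Gamma$, the walk is simple random walk on $\Gamma$, except that it leaves with probability $1/4$ at each visit to some $z_i$. Its substochastic matrix is $FT_\Gamma$, where $F$ is diagonal with entries $3/4$ at the $z_i$ and $1$ elsewhere. Let $\psi_t=(FT_\Gamma)^t\mathbf 1$ be the vector of survival probabilities.

*Leaving time.* Let $f$ be a Euclidean unit vector and put $g=F^{1/2}f$. Splitting $g$ into its constant and mean-zero parts gives
$$|g^{\top}T_\Gamma g|\le\frac34+\frac14\cdot\frac{(g^\top\mathbf 1)^2}{n}\le\frac34+\frac14\cdot\frac{\operatorname{tr}F}n=1-\frac K{16n}.$$
We have $K/n\ge\Lambda/L$ and $(FT_\Gamma)^t=F^{1/2}(F^{1/2}T_\Gamma F^{1/2})^tF^{-1/2}$. Therefore
$$\frac1n\sum_x\psi_t(x)\le2e^{-\Lambda t/(16L)}.\tag{3}$$

For $t_0=\lceil4\log n\rceil$, all entries of $T_\Gamma^{t_0}$ are at most $2/n$. Hence $\psi_{t_0+t}(x)\le4e^{-\Lambda t/(16L)}$, and the expected leaving time $\sum_t\psi_t(x)$ is $O(L)$ for every $x$. Each departure from $\Gamma$ enters a trap with probability $1/2$. Each visit to the center of a star is followed by a trap with probability $2/(\ell+1)$. Thus $\mathbb E\theta=O(L)$ from every node.

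*Profiles.* The probability of first leaving $\Gamma$ from $z_i$ is
$$h_x(i)=\frac14\sum_{t\ge0}(FT_\Gamma)^t(x,z_i).$$
In $G$, the nodes of $\Gamma$ have degree 6 or 8, and every $z_i$ has degree 8. Reversibility gives $h_{z_j}(i)=h_{z_i}(j)$ and
$$\sum_xh_x(i)\le\frac13\sum_t\psi_t(z_i)=O(L)=O(n/K).\tag{4}$$

Write $\nu_S$ for the uniform distribution on $S$. By the symmetry just noted, the average of the $h_{z_j}$ is $\nu_{[K]}$. In cell $\alpha$ we therefore have
$$\phi_x=\tfrac12h_x+\tfrac12\phi_{\rm hub},\qquad \phi_{\rm hub}=\tfrac12\nu_{S_\alpha}+\tfrac14\nu_{[K]}+\tfrac14\phi_{\rm hub}.$$
Solving these equations gives
$$\phi_{\rm hub}=\tfrac13\nu_{[K]}+\tfrac23\nu_{S_\alpha},\qquad \phi_x=\tfrac12h_x+\tfrac16\nu_{[K]}+\tfrac13\nu_{S_\alpha}.\tag{5}$$
This proves the claim about two traps.

*The set $V^*$.* Let $t_1=\lfloor L/50\rfloor\ge L/100$. Let $V^*$ consist of the nodes $x$ in the copies of $\Gamma$ with $\psi_{t_1}(x)\le0.1$. By (3), this omits at most a fraction $20e^{-\Lambda/1600}=\eta/20$ of each copy. There are $o(N)$ hubs and spare nodes, so $|V^*|\ge(1-\eta/4)N$. Part (b) follows from (4) and (5).

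For nodes in different cells, (a) follows from (5) and $\|\nu_{S_\alpha}-\nu_{S_{\alpha'}}\|\ge1/2$. Now let $x\ne y$ be nodes of $V^*$ in one cell. Each of their walks leaves $\Gamma$ within $t_1$ steps with probability at least $0.9$. If their distance in $\Gamma$ exceeds $2t_1$, it follows that $\|h_x-h_y\|\ge1.6$.

Otherwise, the ball of radius $4t_1$ about $x$ in $\Gamma$ is a tree, and it contains every node of $\Gamma$ within $t_1$ steps of $x$ or $y$. Fix an edge on the path from $x$ to $y$. A walk on the infinite 6-regular tree ever crosses a given edge with probability at most $1/5$. So the $z_i$ on the side of $x$ have mass at least $0.7$ under $h_x$ and at most $0.3$ under $h_y$. Thus $\|h_x-h_y\|\ge0.8$. In both cases, (5) gives (a). ∎

Define the matrix $P$ by $P(x,\cdot)=\sum_i\phi_x(i)\,\nu_{Q_i}$.

**Lemma 5.** *For every $\zeta>0$ there are $c,C>0$, depending only on $\zeta$ and $\eta$, such that the following holds for large $d_0$. The link endpoints can be chosen so that $\|T^w-P\|\le\zeta N$ for all $C\log N\le w\le cW$.*

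*Proof.* Choose the endpoints independently and uniformly in their traps. Define a modified walk that follows $G$ until time $\theta$ and ignores all links afterwards. Let $Z_t$ be its position at time $\theta+t$.

Couple the true walk to the modified walk until the true walk takes a link out of the trap. At a trap node with $k$ links, this has probability at most $k/(6b)$.

Which link the walk enters by, if any, is independent of all the endpoints. That link ends at $Z_t$ with probability $\Pr(Z_t=Z_0)\le1/m+(3/4)^t$. Every other link to the same trap ends at $Z_t$ with probability $1/m$, since its endpoint is independent of the modified walk. By (2), the walks separate by time $cW$ with probability at most
$$\frac{4+O(cW/L)}{6b}=O(1/D+c).$$
Fix endpoints for which this bound holds on average over the starting node.

By Lemma 4, $\Pr(\theta>w/2)=O(L/w)=O(1/C)$. Given $\theta\le w/2$ and the trap entered, the law of the modified walk at time $w$ is within $\sqrt m\,(3/4)^{w/2}$ of uniform on that trap. This is $o(1)$ when $C\ge4$. Hence $\|T^w-P\|/N=O(1/D+c+1/C)+o(1)$. ∎

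**Lemma 6.** *There is $\delta=\delta(\eta)>0$ such that every permutation $\pi$ with $\|P^\pi-P\|\le\delta^2N$ fixes at least $(1-\eta)N$ nodes.*

*Proof.* Assume $\delta\le1/10$. Put $e(x)=\sum_v|P(\pi x,\pi v)-P(x,v)|$, and call $x$ *good* if $e(x)\le\delta$. At most $\delta N$ nodes are not good. For good $x$ and any set $S$, we have $P(\pi x,\pi S)\ge P(x,S)-\delta$.

*Traps are mapped to traps.* Call an index $i$ good if $Q_i$ contains a good node $x$. All but $O(\delta K)$ indices are good. For such $i$ and $x$,
$$1-\delta\le P(\pi x,\pi Q_i)=\sum_j\phi_{\pi x}(j)\frac{|\pi Q_i\cap Q_j|}m .$$
So some index $\sigma i$ satisfies $|\pi Q_i\cap Q_{\sigma i}|\ge(1-\delta)m$. Since $\delta<1/2$, the map $\sigma$ is injective. Extend it to a permutation of $[3K]$.

*Most traps stay in place.* All but $O(\delta K)$ edges $ij$ of $R$ have two good ends and a good anchor node $x$. For such an edge,
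$$\tfrac12-\delta\le P(\pi x,\pi Q_i)\le\phi_{\pi x}(\sigma i)+\delta,$$
and likewise for $j$. So $\phi_{\pi x}$ gives mass at least $0.3$ to each of $\sigma i$ and $\sigma j$. By Lemma 4, $\pi x$ is not a cell node. Its profile is not a point mass, so it is an anchor node. Hence $\{\sigma i,\sigma j\}$ is an edge of $R$.

By Fact 2, $\sigma$ moves only $O(\delta K)$ indices. Let $B$ be the set of trap nodes that $\pi$ sends outside their own trap. It follows that $|B|=O(\delta Km)$.

*Most nodes stay in place.* For every $x$ and $i$, we have $\phi_{\pi x}(i)\ge\sum_{v\in Q_i\setminus B}P(\pi x,\pi v)$. Hence
$$\|\phi_x-\phi_{\pi x}\|=2\sum_i\big(\phi_x(i)-\phi_{\pi x}(i)\big)_+\le2P(x,B)+2e(x).$$
By Lemma 4(b), the right side sums to $O(\delta N)$ over $x\in V^*$. At least $(1-\eta/2)N$ nodes $x$ have both $x$ and $\pi x$ in $V^*$. By Lemma 4(a), all but $O(\delta N)$ of these are fixed. It remains to take $\delta$ small. ∎

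**Completion of the proof.** Take $\delta$ from Lemma 6. Put $\varepsilon=\delta^2/8$, and apply Lemma 5 with $\zeta=\delta^2/4$. The utility condition says that
$$\|T_a^w-T^w\|+\|T_u^w-T^w\|\le2\varepsilon N.$$
By comparison with the identity, the attack's permutation satisfies $\|T_a^w-(T_u^w)^\pi\|\le2\varepsilon N$. The triangle inequality gives $\|P-P^\pi\|\le(4\varepsilon+2\zeta)N=\delta^2N$. By Lemma 6, the accuracy is at least $1-\eta$.

Finally, $W\ge\frac12\sqrt{d_0}\log N$, so the range of $w$ is nonempty for large $d_0$. ∎

### B. Proof of Theorem 2

Let $\mathrm{col}_v=T^w(\cdot,v)$. It suffices to partition $V$ into at most $\varepsilon N$ classes so that any $v,v'$ in one class satisfy
$$\|p_v^w-p_{v'}^w\|+\|\mathrm{col}_v-\mathrm{col}_{v'}\|\le\varepsilon .$$

To see this, choose a uniform permutation $\pi$ that preserves each class, and let $G_a=\pi(G)$. Changing first the rows and then the columns gives $\|T_a^w-T^w\|\le2\varepsilon N$. If $\tau$ is the secret renaming, the release is $\tau\pi(G)$, and $\tau\pi$ is independent of $\pi$. Even given $\tau\pi$, the identity $\pi x$ of the released node $\tau\pi x$ is uniform on the class of $x$. So any attack makes at most one correct guess per class in expectation.

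Suppose that, for some $\varepsilon$, no constant $C$ guarantees such a partition. Then there is a sequence of counterexamples with $N\to\infty$ and
$$w\ge\lambda\min\{W,(d/d_{\min})\log N\},\qquad\lambda\to\infty.$$
We may decrease $\lambda$ so that $\lambda\le\log\log N$. After passing to a subsequence, one of two cases holds throughout.

- *Sparse case:* either $w\ge\lambda(d/d_{\min})\log N$, or $d\le N/\log N$ and $w\ge\lambda d\log(N/d)$.
- *Dense case:* $w\ge\lambda N\log\log N/\log N$.

All asymptotic notation below refers to this sequence. Set $s=\lfloor w/3\rfloor$, $\beta=\lambda^{-1/10}$ and $\operatorname{vol}(S)=\sum_{v\in S}\deg v$. Call a family of vectors *compressible* if, for each fixed $r>0$, it can be covered by $o(N)$ balls of radius $r$.

We use the following *packing observation*. Suppose that each member of a family is within $r$ of at least $m$ out of $N$ indexed reference points. Then at most $N/m$ balls of radius $2r$, centered at members, cover the family. To prove it, take a maximal subfamily whose sets of nearby indices are pairwise disjoint.

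**Roughness.** Let $X_0,X_1,\dots$ be the walk on $G$. Write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. Define
$$\rho_t(x)=\frac1{\deg x}\sum_{y\sim x}\mathrm{KL}(p_y^{t-1}\,\|\,p_x^t)=I(X_1;X_t\mid X_0=x).$$
By data processing, $\rho_t(x)$ is nonincreasing in $t$. For any initial law, the chain rule and the Markov property give
$$\sum_{j=0}^{s-2}\mathbb E\rho_s(X_j)\le\sum_{j=0}^{s-2}\mathbb E\rho_{s-j}(X_j)=I(X_1,\dots,X_{s-1};X_s\mid X_0)\le I(X_{s-1};X_s)\le\log N.\tag{6}$$

Let $\bar d\le d$ be the average degree. For the stationary walk, $(X_{s-1},X_s)$ is uniform on $\bar dN$ pairs, so $I(X_{s-1};X_s)\le\log(N/\bar d)$. Thus
$$\sum_x\deg(x)\rho_s(x)\le\frac{\bar dN\log(N/\bar d)}{s-1}.\tag{7}$$
In the sparse case, the right side is $O(d_{\min}N/\lambda)$. Here we use that $t\log(N/t)$ increases for $t\le N/e$.

Call $x$ *rough* if $\rho_s(x)>\beta^2/2$, and *smooth* otherwise. Let $A$ be the set of rough nodes. In the sparse case, (7) gives $|A|=o(N)$. By Pinsker's and Jensen's inequalities, every smooth $x$ satisfies
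$$\frac1{\deg x}\sum_{y\sim x}\|p_y^{t-1}-p_x^t\|\le\beta\qquad\text{for all }t\ge s.\tag{8}$$

**Lemma 7.** *For each fixed $j\ge0$, the rows $p_x^{w-j}$ with $x\in A$ are compressible.*

*Proof.* We may assume the dense case and $|A|\ge\beta N$. Start the walk uniformly on $A$. The operator $T$ is a self-adjoint contraction for the inner product $\langle f,g\rangle=\sum_v\deg(v)f(v)g(v)$. Put $f=\mathbf 1_A/\deg$ and $g_t=T^tf$. By reversibility,
$$\Pr(X_t=v)=\deg(v)\,g_t(v)/|A|.\tag{9}$$
The sequence $\gamma_t=\langle g_t,g_t\rangle/|A|$ is nonincreasing, and
$$\gamma_t=\mathbb Eg_t(X_t)=\mathbb Ef(X_{2t})\le\Pr(X_{2t}\in A).$$
Write $\gamma=\gamma_{s-1}$ and $\kappa=N\gamma/\beta$.

*The walk is spread out.* At each even time up to $s-2$, the walk is in $A$ with probability at least $\gamma$. So the left side of (6) is at least $s\gamma\beta^2/6$. On the other hand, (9) and Jensen's inequality give
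$$\begin{aligned}I(X_{s-1};X_s)&=H(X_s)-\mathbb E\log\deg X_{s-1}\\&=H(X_s)+H(X_{s-1})-\log|A|+\mathbb E\log g_{s-1}(X_{s-1})\\&\le\log\frac{N^2\gamma}{|A|}\le\log\kappa .\end{aligned}$$
Hence $\kappa>1$ and
$$\frac\kappa{\log\kappa}\le\frac{6N}{s\beta^3}=O\Big(\frac{\beta^7\log N}{\log\log N}\Big).$$
The function $t/\log t$ increases for $t\ge e$, while $\beta\to0$ and $\beta^7\log N\to\infty$. It follows that $\kappa=O(\beta^7\log N)$, and so $\gamma=O(\beta^8\log N/N)$.

*The walk is at smooth nodes of high degree.* Let $D_1=N/(\beta\log N)$ and $S=A\cup\{v:\deg v\le D_1\}$. By (7), $\operatorname{vol}(A)=O(N\log^2N)$, so $\operatorname{vol}(S)\le2ND_1$. For $t\ge s$, (9) and Cauchy–Schwarz give
$$\Pr(X_t\in S)\le\sqrt{\operatorname{vol}(S)\,\gamma/|A|}=O(\beta^3).\tag{10}$$

*Those nodes have few different rows.* By (8), each $p_v^s$ with $v\notin S$ is within $2\beta$ of $p_y^{s-1}$ for at least $D_1/2$ nodes $y$. By the packing observation, these rows lie within $4\beta$ of a set of $J\le2\beta\log N$ probability vectors. The convex hull of those vectors has a $\beta$-net of size at most $(3/\beta)^J=N^{o(1)}$.

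For $t=w-j\ge2s$, the row $p_x^t=\sum_vp_x^{t-s}(v)\,p_v^s$ is within $4\beta+2p_x^{t-s}(S)$ of this hull. By (10), all but $O(\beta^2N)$ nodes $x\in A$ have $p_x^{t-s}(S)\le\beta$. Thus $N^{o(1)}+O(\beta^2N)$ balls of radius $7\beta$ suffice. ∎

**Lemma 8.** *The rows $p_x^w$ with $x\in V$ are compressible.*

*Proof.* Fix an integer $k\ge2$ and a radius $r>0$. Let $Z_0$ be a maximal set of nodes at pairwise distances greater than $2k$. Since $G$ is connected, the disjoint balls of radius $k$ about these nodes each contain at least $k$ nodes. So $|Z_0|\le N/k$.

Let $Z$ consist of $Z_0$, the rough nodes, and the nodes of degree greater than $k$. For fixed $j$, the rows $p_z^{w-j}$ with $z\in Z$ can be covered by $3N/k+o(N)$ balls of radius $r$. For the rough nodes this uses Lemma 7. For the smooth nodes of degree greater than $k$, it uses (8) and the packing observation.

If $x\notin Z$, then (8) gives $\|p_x^t-p_y^{t-1}\|\le k\beta$ for every neighbor $y$ and every $t\ge s$. From any node $x$, take a shortest path to $Z$. It has length at most $2k$. If its length is at least 2, then both ends of its first edge lie outside $Z$. Going back and forth on that edge extends the path to a walk of length $2k-1$ or $2k$.

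Consequently, $\|p_x^w-p_z^{w-j}\|\le2k^2\beta=o(1)$ for some $z\in Z$ and some $j\in\{0,1,2k-1,2k\}$. So $12N/k+o(N)$ balls of radius $2r$ cover all rows. Since $k$ and $r$ were arbitrary, the lemma follows. ∎

To handle the columns, put $q_t(x,v)=T^t(x,v)/\deg v$ and $\xi_t(v)=q_t(\cdot,v)$. Then $\mathrm{col}_v=\deg(v)\,\xi_w(v)$.

**Lemma 9.** *We have $\sum_v\sum_{y\sim v}\|\xi_w(v)-\xi_{w-1}(y)\|=o(N)$. In the dense case, we also have $\sum_{v\in A}\|\mathrm{col}_v\|=o(N)$.*

*Proof.* Define
$$\Psi_t(x)=\sum_vp_x^t(v)\log q_t(x,v)=-H(p_x^t)-\sum_vp_x^t(v)\log\deg v .$$
This lies in $[-2\log N,0]$. For fixed $x$, both $q_{t-1}(x,y)$ and $q_t(x,v)$ are probability distributions on the directed edges $(y,v)$. The relative entropy of the first with respect to the second is $\Psi_{t-1}(x)-\Psi_t(x)$, which is therefore nonnegative. Their $y$-marginals are $p_x^{t-1}$ and $p_x^{t+1}$. Pinsker's inequality gives
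$$\|p_x^{t+1}-p_x^{t-1}\|\le\sum_v\sum_{y\sim v}|q_t(x,v)-q_{t-1}(x,y)|\le\sqrt{2(\Psi_{t-1}(x)-\Psi_t(x))}.\tag{11}$$
By Cauchy–Schwarz, the first claim follows once we show that $\sum_x(\Psi_{w-1}(x)-\Psi_w(x))=o(N)$.

*Sparse case.* For the stationary walk, $\mathbb E\Psi_t(X_0)=I(X_0;X_t)-\log\operatorname{vol}(V)$. Therefore
$$\mathbb E[\Psi_{w-1}(X_0)-\Psi_w(X_0)]=I(X_1;X_w)-I(X_0;X_w)=\mathbb E\rho_w(X_0)\le\mathbb E\rho_s(X_0).$$
By (7), the required sum is $O(N/\lambda)$.

*Dense case.* For each $x$, some $t\le w$ satisfies $\Psi_{t-1}(x)-\Psi_t(x)\le2\log N/w$. A step of the walk does not increase the distance between two distributions. So (11) gives
$$\|p_x^{t+1}-p_x^{t-1}\|\le N^{-1/3}\qquad\text{for all }t\ge w.\tag{12}$$
Distributions on $N$ points at distance $\delta\le1/2$ have entropies within $\delta\log(N/\delta)$ of each other (Cover and Thomas, 2006, Theorem 17.3.3). Hence
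$$\Psi_{w-1}(x)-\Psi_w(x)\le\Psi_{w-1}(x)-\Psi_{w+1}(x)=O(N^{-1/3}\log N),$$
which proves the first claim.

For the second claim, start the walk uniformly on $V$ and let $b_t=\Pr(X_t\in A)$. Then $\sum_{v\in A}\|\mathrm{col}_v\|=Nb_w$. By (12), $b_{w+2i}\ge b_w-iN^{-1/3}$. Apply (6) to a walk whose initial law is that of $X_w$. With $M=\lceil N^{1/4}\rceil$, this gives $\sum_{0\le i<M}b_{w+2i}\le2\beta^{-2}\log N$. Thus
$$b_w\le\frac{2\log N}{\beta^2M}+MN^{-1/3}=o(1).\qquad∎$$

**Completion of the proof.** Fix a large integer $k$ and put $r=k^{-1/2}$. We partition three groups of nodes separately. Distances are measured between the pairs $(p_v^w,\mathrm{col}_v)$, using the sum of the two norms.

*Rough nodes.* All but $o(N)$ of them have $\|\mathrm{col}_v\|\le r$. This follows from Lemma 9 in the dense case and from $|A|=o(N)$ in the sparse case. Make the exceptions singletons. Lemma 8 then gives $o(N)$ classes of diameter $O(r)$.

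*Smooth nodes of degree at most $k$.* By reversibility, $\mathrm{col}_v(x)=\deg(v)\,p_v^w(x)/\deg x$. So two such nodes of equal degree satisfy $\|\mathrm{col}_v-\mathrm{col}_{v'}\|\le k\|p_v^w-p_{v'}^w\|$. Apply Lemma 8 with radius $k^{-2}$, and split each ball by degree. This gives $o(N)$ classes of diameter $O(1/k)$.

*Smooth nodes of degree greater than $k$.* Make $v$ a singleton if
$$\|\mathrm{col}_v\|>r^{-1/2}\qquad\text{or}\qquad\sum_{y\sim v}\|\xi_w(v)-\xi_{w-1}(y)\|>r.$$
Since $\sum_v\|\mathrm{col}_v\|=N$, Lemma 9 shows that there are at most $\sqrt r\,N+o(N)$ such nodes.

Group the others by the ranges $m\le\deg v<(1+r)m$, where $m=k(1+r)^i$ and $i\ge0$. For such a node $v$, the average over $y\sim v$ of the distance between
$$(p_v^w,\ m\,\xi_w(v))\qquad\text{and}\qquad(p_y^{w-1},\ m\,\xi_{w-1}(y))$$
is at most $\beta+r\le2r$. So at least $m/2$ of these distances are at most $4r$. By the packing observation, $2N/m$ balls of radius $8r$ cover the pairs on the left. Also,
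$$\|\mathrm{col}_v-m\,\xi_w(v)\|\le r\|\mathrm{col}_v\|\le\sqrt r .$$
Summing over $i$ gives at most $4N/(kr)$ classes of diameter $O(\sqrt r)$.

Altogether we have $O(k^{-1/4})N+o(N)$ classes of diameter $O(k^{-1/4})$, with absolute implied constants. For a large fixed $k$, this is the required partition for all late terms of the sequence, a contradiction. ∎
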